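# A short analysis of direct search based on probabilistic feasible descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search can handle linear constraints by polling along random directions in approximate tangent cones. Suppose that the objective is bounded below and has a bounded Lipschitz gradient, and that successful iterations enlarge the step size. Gratton, Royer, Vicente, and Zhang showed that a criticality measure then has lower limit zero almost surely, provided each poll offers feasible descent with conditional probability at least a threshold $p_0$. For probabilities above $p_0$, a quadratic forcing function, and small $\epsilon$, they also bounded the number of iterations by $\mathcal O(\epsilon^{-2})$, with exponentially small failure probability.

We derive both results from a single one-iteration inequality for a merit function with a logarithmic barrier on the step size. The proof does not count iterations of different types and uses no martingale limit theorem. It recovers the original constants when the coefficient of the forcing function is below an explicit bound, and gives corrected constants for every coefficient. An example shows that large coefficients require a correction.

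## 1 Introduction

Direct-search methods minimize a function by comparing its values along a few polling directions, enlarging the step size after a success and reducing it after a failure. Under linear constraints, the directions are taken in a cone determined by the nearly active constraints. The deterministic theory, in which they generate this cone, is due to Lewis and Torczon [14] and Kolda, Lewis, and Torczon [13].

Gratton, Royer, Vicente, and Zhang showed that a good direction need only be present with a sufficiently large conditional probability $p$, first without constraints [8] and then with linear ones [9]. The main results of [9] are almost-sure convergence for $p\ge p_0$ (Theorem 5.1 there) and a complexity bound for $p>p_0$ (Theorem 6.1 there). Their proofs, largely carried over from [8], start from a summability lemma for the step sizes and then separate. For convergence, one shows that failure to converge drives an auxiliary submartingale to $-\infty$, and excludes this by a limit theorem for submartingales with bounded increments, as in [2]. For complexity, one bounds the number of good polls along a run that stays away from criticality, and compares this count with a Chernoff bound.

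Related methods have been analyzed by counting iterations of several types [4, 12] or through a renewal-reward process [3, 5]. Dzahini, Shashaani, and Cartis [6, Theorem 2.1] recently replaced the renewal-reward argument by a short direct count. That result bounds an expectation for $p>p_0=1/2$, and covers neither the exponential tail nor the case $p=p_0$. Huang and Zhang [11] showed that convergence can fail below the threshold.

In this paper, we use one argument for both theorems of [9]. We exhibit a nonnegative function $V_k$ of the current iterate and step size such that, whenever the criticality measure exceeds $\epsilon$,

$$V_{k+1}\le V_k+p_0-Z_k,$$

where $Z_k$ indicates that the poll is good. Checking this involves only one iteration. Fatou's lemma then gives convergence, including at $p=p_0$, and taking the expectation of an exponential of $V_k$ gives the complexity bound. The counting lemma, the auxiliary submartingale, and the limit theorem are no longer needed, and summability follows by telescoping.

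The ingredients have precedents. The first term of $V_k$ is the usual combination of objective value and step size [3, 5]. The second is a truncated logarithmic penalty, a device used by Akimoto, Auger, and Glasmachers [1] for an evolution strategy; related truncated inverse powers appear in [6, Lemma 2.2]. Deducing recurrence and exponential tails from a drift inequality goes back to Foster [7] and Hajek [10]. Our contribution is to combine the two terms so that the inequality above holds on every realization with exactly the constant $p_0$. The geometric estimate in Lemma 3.1 is that of [9, 13], and we prove it in full.

One constant in [9, Theorem 6.1] needs correcting. With forcing function $c\alpha^2/2$, the bound stated there is false for large $c$. We prove it as stated for $c\le(1+\theta)/(2(1-\theta))$, where $\theta$ is the step reduction factor. For every $c>0$, we prove it with its factor $1/c$ replaced by $2(1-\theta)/(1+\theta)$.

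Section 2 presents the algorithm and the assumptions. Section 3 establishes the one-iteration inequality. Convergence and complexity follow in Sections 4 and 5, and Section 6 concludes. The counterexample is in Appendix A.

Norms are Euclidean, $\mathbf 1_E$ is the indicator of an event $E$, and $\log_b^+z=\max\{0,\log_b z\}$. We write $\mathrm{Cone}(\cdot)$ for the conic hull, with $\mathrm{Cone}(\emptyset)=\{0\}$. For a closed convex cone $K$ in a Euclidean space, $P_K$ is the projection onto $K$ and $K^\circ$ is the polar cone. Moreau's decomposition [15] states that $y=P_K[y]+P_{K^\circ}[y]$ for every $y$, the two terms being orthogonal.

## 2 Direct search under linear constraints

We minimize $f$ over a nonempty polyhedron

$$\mathcal F=\{x\in\mathbb R^n:\ Ax=b,\ \ a_i^\top x\le h_i\ \ (i=1,\dots,q)\},$$

where the $a_i$ are unit vectors in $L=\mathrm{null}(A)$. Any feasible system of linear equalities and inequalities can be written in this way: split the two-sided inequalities, discard those that are vacuous or constant on $\{Ax=b\}$, project the remaining normals onto $L$, and rescale, adjusting the right-hand sides. Criticality is measured by

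$$\chi(x)=\max\{-\nabla f(x)^\top s:\ x+s\in\mathcal F,\ \|s\|\le1\}.$$

**Algorithm 2.1.** Choose $x_0\in\mathcal F$, $0<\alpha_0<\alpha_{\max}\le\infty$, $0<\theta<1<\gamma$, and a forcing function $\rho:(0,\infty)\to(0,\infty)$. For $k=0,1,\dots$:

1. Draw a finite set $D_k$ of unit vectors.
2. If some $d\in D_k$ satisfies $x_k+\alpha_kd\in\mathcal F$ and $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$, the iteration is *successful*. For one such $d$, set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$.
3. Otherwise it is *unsuccessful*. Set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

The following assumptions are those of [9].

**Assumption 2.1** *The function $\rho$ is nondecreasing and $\rho(\alpha)/\alpha\to0$ as $\alpha\downarrow0$. For some $0<\bar\theta<1\le\bar\gamma$ and all $\alpha>0$, one has $\rho(\theta\alpha)\le\bar\theta\rho(\alpha)$ and $\rho(\gamma\alpha)\le\bar\gamma\rho(\alpha)$.*

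**Assumption 2.2** *The gradient of $f$ exists and is $\nu$-Lipschitz on an open set containing $\mathcal F$. On $\mathcal F$, one has $f\ge f_{\rm low}>-\infty$ and $\|\nabla f\|\le B_g$.*

For $x\in\mathcal F$ and $\alpha>0$, the nearly active constraints are indexed by $I(x,\alpha)=\{i:h_i-a_i^\top x\le\alpha\}$. An index set $I$ determines the cones

$$N_I=\mathrm{Cone}\{a_i:i\in I\},\qquad T_I=\{d\in L:\ a_i^\top d\le0\text{ for all }i\in I\},$$

which are polar to each other within $L$. These are the cones of [9], written in $L$ rather than in an orthonormal basis of $L$. The constant called $\eta_{\min}$ there is

$$\eta=\min_I\ \inf_{y:\,P_{N_I}[y]\ne0}\ \max_{i\in I}\frac{a_i^\top y}{\|P_{N_I}[y]\|},\tag{2.1}$$

where $I$ ranges over the nonempty sets $I(x,\alpha)$. If there are none, $\eta=\infty$.

This constant is positive. Indeed, by Carathéodory's theorem, $v=P_{N_I}[y]$ is a combination $\sum\mu_ia_i$ of linearly independent generators with $\mu_i\ge0$. There are finitely many such families, so $\sum\mu_i\le R\|v\|$ for a constant $R$. For $v\neq0$ we get $0<\|v\|^2=v^\top y\le R\|v\|\max_{i\in I}a_i^\top y$, and hence $\eta\ge1/R$.

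## 3 Feasible descent and a merit function

Fix $\kappa\in(0,1)$, and write $g_k=\nabla f(x_k)$ and $T_k=T_{I(x_k,\alpha_k)}$. Set $Z_k=1$ if $P_{T_k}[-g_k]=0$ or if

$$-g_k^\top d\ge\kappa\|P_{T_k}[-g_k]\|\quad\text{for some }d\in D_k\cap T_k,\tag{3.1}$$

and set $Z_k=0$ otherwise. In particular, $Z_k=1$ whenever $D_k$ is a $\kappa$-feasible descent set in the sense of [9, Definition 3.1]. Everything in this section holds for every realization of the algorithm.

We begin with the classical fact that a good poll can fail only if the step size is large relative to $\chi$.

**Lemma 3.1** *Under Assumption 2.2, if $Z_k=1$ and iteration $k$ is unsuccessful, then*

$$\chi(x_k)\le\psi(\alpha_k),\qquad\text{where}\quad\psi(\alpha)=\Big(\frac{\nu}{2\kappa}+\frac{B_g}{\eta}\Big)\alpha+\frac{\rho(\alpha)}{\kappa\alpha}.$$

**Proof.** Drop the index $k$, and let $I=I(x,\alpha)$ and $N=N_I$. By Moreau's decomposition in $L$, the projection of $-g$ onto $L$ equals $t+v$, where $t=P_T[-g]$, $v\in N$, and $\|v\|\le B_g$.

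If $t\ne0$, take $d$ from (3.1). The point $x+\alpha d$ is feasible, since $a_i^\top d\le0$ for $i\in I$ and the other inequalities have slack greater than $\alpha$. As the iteration is unsuccessful,

$$-\rho(\alpha)\le f(x+\alpha d)-f(x)\le-\kappa\alpha\|t\|+\tfrac\nu2\alpha^2.$$

Thus $\|t\|\le\nu\alpha/(2\kappa)+\rho(\alpha)/(\kappa\alpha)$, which also holds if $t=0$.

Now let $x+s\in\mathcal F$ with $\|s\|\le1$. Then $s\in L$ and $a_i^\top s\le\alpha$ for $i\in I$, so (2.1) gives $\|P_N[s]\|\le\alpha/\eta$. Since $s-P_N[s]\in N^\circ$,

$$-g^\top s=t^\top s+v^\top s\le\|t\|+v^\top P_N[s]\le\|t\|+B_g\alpha/\eta\le\psi(\alpha).\qquad\square$$

Given $\epsilon>0$, choose $\delta$ such that

$$0<\delta\le\alpha_0/\gamma\qquad\text{and}\qquad\psi(\alpha)\le\epsilon\ \text{ for all }\alpha\in(0,\delta].\tag{3.2}$$

This is possible under Assumption 2.1. Our merit function is $V_k=\Phi_k+H_k\ge0$, where

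$$\Phi_k=\frac{\bar\gamma\,(f(x_k)-f_{\rm low})+\rho(\alpha_k)}{(1-\bar\theta)\rho(\delta)},\qquad H_k=\log^+_{\gamma/\theta}\frac{\alpha_0}{\alpha_k}.$$

A good poll will be paid for by $\Phi_k$ if the step size is large, and by $H_k$ if it is small. The base of the logarithm is chosen because the threshold $p_0=\ln\theta/\ln(\theta/\gamma)$ of [9] satisfies

$$p_0=\log_{\gamma/\theta}(1/\theta),\qquad1-p_0=\log_{\gamma/\theta}\gamma.$$

**Lemma 3.2** *Under Assumptions 2.1 and 2.2, one has $V_k\le V_0+kp_0$ and $V_k\to\infty$. Moreover,*

$$V_{k+1}\le V_k+p_0-Z_k\qquad\text{whenever }\chi(x_k)>\epsilon.\tag{3.3}$$

**Proof.** A success lowers the numerator of $\Phi_k$ by at least $\rho(\alpha_k)$, because $\bar\gamma(f(x_k)-f(x_{k+1}))\ge\bar\gamma\rho(\alpha_k)\ge\rho(\alpha_{k+1})$. A failure lowers it by at least $(1-\bar\theta)\rho(\alpha_k)$. In both cases $\alpha_{k+1}\ge\theta\alpha_k$. Therefore

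$$\Phi_{k+1}\le\Phi_k-\frac{\rho(\alpha_k)}{\rho(\delta)},\qquad H_{k+1}\le H_k+p_0.\tag{3.4}$$

This gives $V_k\le V_0+kp_0$, as well as (3.3) when $Z_k=0$. Since $\Phi_k\ge0$, it also gives $\rho(\alpha_k)\to0$. As $\rho$ is positive and nondecreasing, $\alpha_k\to0$ and so $V_k\to\infty$.

Suppose now that $Z_k=1$ and $\chi(x_k)>\epsilon$.

- If $\alpha_k>\delta$, then $\Phi_{k+1}\le\Phi_k-1$.
- If $\alpha_k\le\delta$, the iteration is successful by Lemma 3.1 and (3.2). Then $\alpha_{k+1}=\gamma\alpha_k\le\alpha_0$, so $H_{k+1}=H_k+p_0-1$.

In either case, bounding the other term by (3.4) proves (3.3). $\square$

## 4 Random polling and almost-sure convergence

From now on the sets $D_k$ are random, and we keep the same symbols for the resulting random variables. Let $\sigma_{k-1}$ be the $\sigma$-algebra generated by $D_0,\dots,D_{k-1}$, with $\sigma_{-1}$ trivial. As in [9], $x_k$ and $\alpha_k$ are taken to be $\sigma_{k-1}$-measurable. Any other filtration with this property serves equally well, for instance one that records a random polling order (compare [11, Remark 2.3]).

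**Definition 4.1** *The sequence $\{D_k\}$ is $(p,\kappa)$-feasible descent if $\mathbb P(Z_k=1\mid\sigma_{k-1})\ge p$ almost surely for every $k\ge0$.*

While $\chi$ stays above $\epsilon$, the merit function cannot grow in expectation. Yet it tends to infinity on every realization. These two facts yield [9, Theorem 5.1].

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let the polling sets of Algorithm 2.1 be $(p,\kappa)$-feasible descent with $p\ge p_0$. Then*

$$\mathbb P\Big(\liminf_{k\to\infty}\chi(x_k)=0\Big)=1.$$

**Proof.** Fix $\epsilon>0$ and an integer $j\ge0$, and let $\tau=\inf\{k\ge j:\chi(x_k)\le\epsilon\}$. For $k\ge j$, the event $\{\tau>k\}$ belongs to $\sigma_{k-1}$, and (3.3) holds on it. Since $V_{k+1}\ge0$,

$$\mathbb E[V_{k+1}\mathbf 1_{\tau>k+1}]\le\mathbb E[(V_k+p_0-Z_k)\mathbf 1_{\tau>k}]\le\mathbb E[V_k\mathbf 1_{\tau>k}]-(p-p_0)\mathbb P(\tau>k).\tag{4.1}$$

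Hence $\mathbb E[V_k\mathbf 1_{\tau=\infty}]\le\mathbb E[V_j]\le V_0+jp_0$ for all $k\ge j$. Because $V_k\to\infty$, Fatou's lemma forces $\mathbb P(\tau=\infty)=0$. The event $\{\liminf_k\chi(x_k)>0\}$ is covered by the countably many events $\{\tau=\infty\}$ with $j\ge0$ and $\epsilon$ rational, so it has probability zero. $\square$

## 5 Complexity with overwhelming probability

Let $K_\epsilon=\inf\{k\ge0:\chi(x_k)\le\epsilon\}$. We now take $\rho(\alpha)=c\alpha^2/2$ with $c>0$, so that Assumption 2.1 holds with $\bar\theta=\theta^2$ and $\bar\gamma=\gamma^2$. Define

$$\mathcal C=\frac{\nu+c}{2\kappa}+\frac{B_g}{\eta},\qquad\beta_0=\frac{\alpha_0^2+2\gamma^2(f(x_0)-f_{\rm low})/c}{1-\theta^2}.$$

**Theorem 5.1** *Let Assumption 2.2 hold, let $\rho(\alpha)=c\alpha^2/2$, and let the polling sets of Algorithm 2.1 be $(p,\kappa)$-feasible descent with $p>p_0$. If $0<\epsilon\le\mathcal C\alpha_0/\gamma$, then for every $M\ge2\beta_0$,*

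$$\mathbb P\left(K_\epsilon\le\Big\lceil\frac{M\mathcal C^2}{p-p_0}\,\epsilon^{-2}\Big\rceil\right)\ge1-\exp\left[-\frac{M(p-p_0)\mathcal C^2}{8p}\,\epsilon^{-2}\right].\tag{5.1}$$

**Proof.** Here $\psi(\alpha)=\mathcal C\alpha$, so $\delta=\epsilon/\mathcal C$ satisfies (3.2), and $V_0=\beta_0/\delta^2$. Put $\Delta=p-p_0$ and $\lambda=\Delta/(2p)$. Since $1-e^{-\lambda}\ge\lambda-\lambda^2/2$,

$$\mathbb E\big[e^{\lambda(p_0-Z_k)}\mid\sigma_{k-1}\big]\le e^{\lambda p_0}\big(1-p(1-e^{-\lambda})\big)\le e^{-\lambda\Delta+p\lambda^2/2}=e^{-3\lambda\Delta/4}.$$

Let $w_k=\mathbb E[e^{\lambda V_k}\mathbf 1_{K_\epsilon>k}]$. Applying (3.3) on the event $\{K_\epsilon>k\}\in\sigma_{k-1}$ gives $w_{k+1}\le e^{-3\lambda\Delta/4}w_k$. As $V_k\ge0$,

$$\mathbb P(K_\epsilon>k)\le w_k\le\exp\big[\lambda\big(V_0-\tfrac34k\Delta\big)\big].$$

For $k=\lceil M/(\Delta\delta^2)\rceil$ we have $k\Delta\ge M/\delta^2\ge2V_0$. The exponent is then at most $-\lambda M/(4\delta^2)$, which is the exponent in (5.1). $\square$

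Under the same hypotheses, summing (4.1) with $j=0$ also gives $\mathbb E[K_\epsilon]\le\beta_0\mathcal C^2\epsilon^{-2}/(p-p_0)$.

### Comparison with the original constants

Theorem 6.1 of [9] asserts (5.1) on the smaller range $\epsilon\le\mathcal C\alpha_0/(2\gamma)$, with the same $\mathcal C$ and with

$$M=\frac\beta c,\qquad\text{where}\quad\beta=\frac{2\gamma^2}{c(1-\theta)^2}\Big[\frac c2\gamma^{-2}\alpha_0^2+f(x_0)-f_{\rm low}\Big]=\frac{1+\theta}{1-\theta}\,\beta_0.$$

Theorem 5.1 allows this value of $M$ whenever $c\le(1+\theta)/(2(1-\theta))$. This includes every $c\le1/2$, and in particular the value $c=2\cdot10^{-4}$ used in the experiments of [9]. For arbitrary $c$, one may take $M=2\beta(1-\theta)/(1+\theta)$, or simply $M=2\beta$.

The choice $M=\beta/c$ cannot be valid for all $c$. Multiplying $f$, $c$, and $\epsilon$ by a common factor changes neither $K_\epsilon$, nor $\beta$, nor $\mathcal C/\epsilon$, but it can make $\beta/c$ arbitrarily small. Appendix A gives an explicit instance.

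### Function evaluations

If $|D_k|\le r$ for all $k$, the first $K_\epsilon$ polls use at most $rK_\epsilon$ evaluations. With the probability in (5.1) for $M=2\beta_0$, this number is

$$\mathcal O\left(\frac{r\max\{\kappa^{-2},\eta^{-2}\}}{p-p_0}\,\epsilon^{-2}\right),$$

where the hidden constant does not depend on $r$, $\kappa$, $\eta$, $p$, or $\epsilon$. This is the bound [9, (6.3)]. The orders derived from it in [9] for bound constraints and for linear equalities are therefore unaffected by the correction.

## 6 Conclusions

Adding a logarithmic barrier on the step size to the usual merit function reduces the analysis of probabilistic feasible descent to the inequality (3.3). Its expectation gives almost-sure convergence for $p\ge p_0$. Its exponential gives the $\mathcal O(\epsilon^{-2})$ bound for $p>p_0$ and a quadratic forcing function. Smoothness and the geometry of the constraints enter only through Lemma 3.1, so an extension to other feasible sets would require only a replacement for that lemma.

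## A A counterexample for large forcing coefficients

Take $\mathcal F=[0,\infty)\subset\mathbb R$, $f(x)=cx$, and $\rho(\alpha)=c\alpha^2/2$. Let $x_0=3$, $\alpha_0=1$, $\alpha_{\max}=\infty$, $\gamma=2$, $\theta=1/2$, and $D_k=\{-1,1\}\cap T_k$. With $\kappa=1/2$ we have $Z_k=1$ for every $k$, so we may take $p=3/4>p_0=1/2$.

The values $\nu=B_g=c$, $\eta=1$, and $f_{\rm low}=0$ give $\mathcal C=3c$ and $\beta=100$. The tolerance $\epsilon=c/2$ satisfies $\epsilon\le\mathcal C\alpha_0/(2\gamma)$. Inequality (5.1) with $M=\beta/c$ would then imply

$$\mathbb P\big(K_\epsilon\le\lceil14400/c\rceil\big)>0.$$

However, $\chi(x)=c\min\{1,x\}$ and $x_1=2$, so $\chi(x_0)=\chi(x_1)=c>\epsilon$ and $K_\epsilon\ge2$. The inequality thus fails for $c\ge14400$.
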